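\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Adaptive Measurement Complexity of Learning\\ Mixtures of Sparse Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a mixture of linear classifiers, each measurement returns the sign of the inner product of a chosen vector with one of $l$ unknown $k$-sparse unit vectors in $\R^n$, picked at random. The basic problem is to learn all $l$ vectors to accuracy $\eps$. We show that its adaptive measurement complexity is
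\[
kl^2\log(n/\eps)+l^3\log(1/\eps)+l^2\,\Gamma
\]
for large $n$ and small $\eps$, up to a factor $l^{o(1)}\log^2(k\Gamma\log(1/\eps))$. The parameter $\Gamma$ measures how close the classifiers come to being opposite, and is $O(l)$ when they are bounded away from this. We assume nothing about the supports, linear independence, or the distances between classifiers. Our scheme tolerates random label flips and has decoding time polylogarithmic in $n$. The lower bound holds for any number of stages.

Exact support recovery turns out to be harder than approximating the vectors. For arbitrary classifiers with $k\ge 2l$, its complexity is $kl^2\log n+kl^3$, up to a factor $\log^2(kl)$ in the second term.
\end{abstract}

\section{Introduction}\label{sec:intro}
A mixture of linear classifiers (MLC) describes labels that come from several decision rules, with no record of which rule produced which label~\cite{SIM14}. With a single sparse rule, learning the model is $1$-bit compressed sensing~\cite{BB08}. Gandikota, Mazumdar and Pal~\cite{GMP20} asked how many designed measurements are needed to learn a mixture of $l$ sparse rules. They gave a scheme for \emph{separable} mixtures, in which every classifier uses a coordinate that no other classifier uses. They left two questions open: whether this assumption can be removed, and how the complexity depends on $l$.

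Much of the later work concerns the first step of their scheme, which recovers the supports~\cite{GMP21,Pol21,LM26}. Most recently, Li and Mazumdar~\cite{LM26} recovered the supports of a separable mixture adaptively from $\tilde O(kl^4\log n)$ measurements, with sublinear decoding time. They asked for lower bounds, for weaker assumptions, and for tolerance to noise.

In this paper we answer these questions for adaptive schemes. We give nearly matching upper and lower bounds, both for learning the classifiers and for recovering their supports.

\subsection{Formal problem: Learning mixtures of $k$-sparse linear classifiers}
Let $B=\{\beta_1,\dots,\beta_l\}$ be a multiset of $k$-sparse unit vectors in $\R^n$, where $k,l\ge2$. We use the convention $\sign(0)=1$. Given a measurement vector $v\in\R^n$, the oracle draws a fresh uniform index $i\in[l]$ and computes $\sign\langle v,\beta_i\rangle$. It flips this sign independently with probability $\eta$ and returns the result $y$. Each measurement vector may depend on all earlier results.

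The noise rate $\eta<1/2$ is a known constant, and we put $\kappa=1-2\eta$. Our upper bounds hide a factor $\kappa^{-2}$. Our lower bounds are proved for $\eta=0$, and so hold for every $\eta$.

\begin{problem}[$\eps$-recovery, cf.~\cite{GMP20}]\label{pr:eps}
Given $0<\eps\le1/2$, output $k$-sparse unit vectors $\hat\beta_1,\dots,\hat\beta_l$ such that, after reordering, $\|\hat\beta_i-\beta_i\|\le\eps$ for all $i$.
\end{problem}

\begin{problem}[Support recovery, cf.~\cite{GMP20,LM26}]\label{pr:supp}
Output the multiset $\{\supp(\beta_i):i\in[l]\}$.
\end{problem}

Problem~\ref{pr:eps} has one inherent obstruction. A pair $\{\beta,-\beta\}$ answers almost every measurement with a fair coin, whatever $\beta$ is. We quantify the obstruction as follows.

\begin{definition}
The \emph{cancellation number} of $B$ is
\[
\Gamma(B):=\max_{i\in[l]}\ \sum_{j=1}^l\frac{1}{\|\beta_i+\beta_j\|}.
\]
In Problem~\ref{pr:eps} the learner is given a bound $\Gamma\ge\max(l,\Gamma(B))$.
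\end{definition}

The cancellation number is finite unless two classifiers are exactly opposite. It is $O(l)$ if, for example, all pairwise inner products are at least $-0.99$. Classifiers may have equal supports, be linearly dependent, be arbitrarily close, or coincide.

\subsection{Contributions and techniques}
Our main result is an \emph{adaptive scheme for $\eps$-recovery} with
\[
m=O(kl^2\log n)+2^{O(\sqrt{\log l})}L^2\Big((kl^2+l^3)\log\frac1\eps+l^2\Gamma\Big),
\qquad L:=\log\Big(k\Gamma\log\frac2\eps\Big),
\]
measurements and decoding complexity $\poly(k,\Gamma,\log(n/\eps))$ (Section~\ref{sec:upper}, Theorem~\ref{thm:upper}). It takes about $l^2$ repetitions to see one classifier change its answer. Learning the classifiers one at a time would therefore cost about $kl^3$. We save a factor of almost $l$ by designing measurements that are informative about many classifiers at once. Other classifiers interfere with such a measurement and may cancel its signal. We show that the interference is a polynomial, with small coefficients, in the fraction of classifiers being measured. We remove it by extrapolating that fraction to zero.

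We then prove a \emph{lower bound for all adaptive schemes} of
\[
m=\Omega\Big(kl^2\log\frac n\eps+l^3\log\frac1\eps+l^2\Gamma\Big)
\]
(Section~\ref{sec:lower}, Theorem~\ref{thm:lower}), so each term above is needed. The main tool says that $m$ measurements reveal at most $8m/l$ nats about independent classifiers, however they are chosen.

Finally, we show that \emph{support recovery without any assumption} can be done with
\[
m=O\big(kl^2\log n+kl^3\log^2(kl)\big)
\]
measurements, and needs $\Omega(kl^2\log n+kl^3)$ when $k\ge2l$ (Section~\ref{sec:supp}, Theorem~\ref{thm:supp}). For general mixtures, the usual plan of finding the individual supports first therefore cannot give the optimal dependence on $l$.

\paragraph{Comparison with earlier MLC schemes.}
The two-stage scheme of~\cite{GMP20} solves Problem~\ref{pr:eps} for separable mixtures with $O(k^3l^6\log^2n)+\tilde O(kl^3/\eps)$ measurements. Polyanskii~\cite{Pol21} treats support recovery without assumptions, and noiseless approximate recovery under a structural assumption. The assumption-free support recovery bound of~\cite{GMP21} is quasi-polynomial in $l$. The best bound of~\cite{LM26} is $\tilde O(kl^4\log n)$, for the supports of separable mixtures. We improve on these counts, but we use more stages, and our measurement vectors have a large dynamic range. For Gaussian samples in place of designed measurements, see the algorithms of~\cite{CDV22} and the superpolynomial statistical query lower bound of~\cite{DKS23}.

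Several of our ingredients are borrowed. Locating hyperplanes along a random line is standard in the extraction of neural networks~\cite{CKM21,DG21}. The Gaussian linear estimator is the one used in~\cite{PV13}, and geometric error decay by recentering and thresholding is from~\cite{BFNPW17}. Our pivots are chosen by a maximal-volume rule, as in~\cite{GE96}. The extrapolation is Richardson's, and its use here is similar to lossy population recovery~\cite{DRWY12,MS13}. The information bound follows the dependence balance method for channels with feedback~\cite{HW89,KG06}. The upper bound in Theorem~\ref{thm:supp} combines the counting measurements of~\cite{GMP20} with a peeling search like that of~\cite{EKPR26}; the new part of that theorem is mainly the lower bound.

\paragraph{Useful notations.}
Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean or operator norm. We write $D^b$ for row $b$ of a matrix $D$, and $[D;E]$ for vertical concatenation. A Gaussian vector or matrix has independent standard normal entries. The map $H_k$ keeps the $k$ entries of largest magnitude and sets the rest to zero. Put
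\[
N(v):=\sum_{i=1}^l\sign\langle v,\beta_i\rangle,\qquad\text{so that}\qquad \E[y\mid v]=\kappa N(v)/l .
\]
By Hoeffding's inequality, $O(l^2\log\lambda)$ repetitions of $v$ determine $N(v)$ with failure probability $1/\lambda$. We call this a \emph{count}. Decoding complexity is measured in operations on real numbers, and excludes writing down the measurement vectors.

We state our schemes with success probability $0.9$. To reach $1-1/\lambda$, repeat $O(\log\lambda)$ times and return an output that agrees with most of the others; for Problem~\ref{pr:eps}, use accuracy $\eps/3$ and agreement within $2\eps/3$. All proofs are in the appendices.

\section{MLC: Recovering the classifiers}\label{sec:upper}
The scheme first reduces the dimension to at most $kl$. It then finds two-dimensional projections of the classifiers, and repeatedly extends these to larger projections until the whole vectors are known. Throughout, we use the parameters
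\[
Q:=(k\Gamma)^{30},\qquad R:=\Big\lceil\sqrt{\log_2(1000\,l)}\Big\rceil,\qquad \delta:=\frac{2^{-R}}{2R}.
\]

\begin{lemma}\label{lem:union}
For every $B$, the union support $U=\bigcup_i\supp(\beta_i)$ can be found with probability at least $0.99$ using $O(kl^2\log(nl))$ measurements, with decoding complexity $\poly(k,l,\log n)$.
\end{lemma}

From now on we work in $\R^U=\R^d$, where $d\le kl$.

\paragraph{Two-dimensional projections.}
Let $G_0\in\R^{2\times d}$ be Gaussian, and let $\psi_j$ be the polar angle of $G_0\beta_j$. For $v(\phi):=G_0^T(\sin\phi,-\cos\phi)^T$ we have
\begin{equation}\label{eq:circle}
\langle v(\phi),\beta_j\rangle=\|G_0\beta_j\|\sin(\phi-\psi_j).
\end{equation}
So the answer of $\beta_j$ jumps up at $\phi=\psi_j$ and down at $\phi=\psi_j+\pi$.

The \emph{scan} cuts the circle into $\lceil C\Gamma\rceil$ equal arcs, where $C$ is a large absolute constant. It keeps an arc $[\phi,\phi']$ if $N(v(\phi'))>N(v(\phi))$. It then bisects the kept arcs and applies the same test to the halves, until the arcs have length at most a given $\alpha_0$. For each final arc $[\phi,\phi']$ it returns the \emph{anchor} $(\cos\phi,\sin\phi)$.

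\begin{lemma}\label{lem:scan}
Suppose that all counts are correct. Almost surely, the scan uses $O(\Gamma+l\log(1/\alpha_0))$ counts and returns at most $l$ anchors, each within $\alpha_0$ of $G_0\beta_j/\|G_0\beta_j\|$ for some $j$. For each fixed $i$, with probability at least $3/4$ some anchor is within $\alpha_0$ of $G_0\beta_i/\|G_0\beta_i\|$.
\end{lemma}

\paragraph{Extending a projection.}
A \emph{target} is a positive multiple of some $\beta_i$ with norm in $[1/Q,Q]$.

\begin{definition}
A matrix $G$ is \emph{faithful} for targets $x_1,\dots,x_t$ if $\|G\|\le Q$, and $\|Gx\|\ge\|x\|/Q$ for all $j\in[l]$ and all $x\in\spn(x_1,\dots,x_t,\beta_j)$.
\end{definition}

The next lemma is the core of the scheme. Its cost does not depend on the number $t$ of targets.

\begin{lemma}\label{lem:extend}
Let $G$ be faithful for targets $x_1,\dots,x_t$, where $t\le l$. Let $G'$ have at most $Q$ rows and norm at most $Q$, and suppose that each $G'x_h$ is $k'$-sparse. Let $0<\alpha\le1/Q$. Given vectors $a_h$ with $\|a_h-Gx_h\|\le\alpha^{60}$, we can find, with probability at least $1-1/Q$, vectors $a_h'$ with $\|a_h'-G'x_h\|\le\alpha$ for all $h\in[t]$. The number of measurements is
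\[
2^{O(\sqrt{\log l})}\,k'l^2\log(1/\alpha)\,\log\big(Q\log(1/\alpha)\big).
\]
\end{lemma}

We now describe the measurements. First choose a set $P\subseteq[t]$ of \emph{pivots} such that
\begin{equation}\label{eq:pivots}
\mathrm{dist}\big(a_b,\spn\{a_c:c\in P\setminus\{b\}\}\big)\ge\alpha^4\quad(b\in P),
\qquad
\mathrm{dist}\big(a_h,\spn\{a_c:c\in P\}\big)\le2\alpha^4\quad(h\in[t]).
\end{equation}
The other targets are close to known combinations of the pivots, so it is enough to treat the pivots. Let $A$ have columns $a_b$, $b\in P$, and let $A^+$ be its pseudoinverse. Put
\[
D:=A^+G,\qquad K:=G-AD .
\]
For a pivot $h$ we have $Dx_h\approx e_h$ and $Kx_h\approx0$.

Suppose that we hold $k'$-sparse estimates $u_h$ with $\|u_h-G'x_h\|\le\rho$ for all $h\in P$, where $\alpha^9\le\rho\le\alpha^{-2}$. Let $Y$ have columns $u_h$, and put
\[
E:=(G'-YD)/\rho,\qquad r_h:=(G'x_h-u_h)/\rho .
\]
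Then $\|r_h\|\le1$ and $Ex_h\approx r_h$. Thus the single matrix $E$ recenters all the pivots at once. To halve $\rho$, it suffices to estimate every $r_h$ to constant accuracy.

Let $M:=\alpha^{-47}$ and $p\in(0,1]$. A \emph{$p$-measurement} puts each pivot into an \emph{active set} $I$ independently with probability $p$, draws Gaussian vectors $g,g',g''$, and uses
\begin{equation}\label{eq:query}
v=\sum_{b\in I}g_b(D^b)^T+E^Tg'+M\Big(\sum_{b\in P\setminus I}g_b(D^b)^T+K^Tg''\Big).
\end{equation}
The last term drowns out every classifier that is not almost in the span of the active pivots. For $h\in P$, define
\begin{equation}\label{eq:stat}
X_h:=\frac{l}{\kappa}\sqrt{\frac\pi2}\cdot\frac{\mathbf 1[h\in I]}{p}\cdot y\cdot(g_h,g'),\qquad F_h(p):=\E X_h .
\end{equation}
The same measurements serve all pivots $h$. However, classifiers in the span of the active pivots also contribute to $F_h(p)$.

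\begin{example}
Suppose that the pivots are $x_1,x_2$, and that a third classifier is proportional to $-x_1+\Delta x_2$ with $\Delta$ small. When both pivots are active, it answers almost always opposite to $x_1$, and the signal about $r_1$ is lost. When only $x_1$ is active, it is drowned out. The signal is thus roughly proportional to $1-p$. Larger mixtures give polynomials of higher degree.
\end{example}

Taking $p$ close to $0$ removes the interference, but then hardly any pivot is active. The next two lemmas let us get the value at $p=0$ from measurements with $p\ge\delta=l^{-o(1)}$. Both assume the setting of Lemma~\ref{lem:extend} and the construction above.

\begin{lemma}\label{lem:extrap}
$F_h$ is a polynomial in $p$ with vector coefficients whose norms sum to at most $l$. Consequently,
\[
\Big\|F_h(0)-\sum_{a=1}^R(-1)^{a+1}\binom Ra F_h(a\delta)\Big\|\le\frac1{1000}.
\]
\end{lemma}

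\begin{lemma}\label{lem:isolate}
For each $h\in P$ there is a number $\mu\ge2/3$ such that $\|F_h(0)-\mu\cdot(1,r_h)\|\le1/1000$.
\end{lemma}

Dividing by the first coordinate removes the unknown factor $\mu$ and gives $r_h$.

\paragraph{The full scheme.}
A Gaussian matrix with $t+1$ rows is faithful for $t$ targets with high probability. So a larger projection lets us treat a larger group of targets together, and this in turn makes a still larger projection affordable. We multiply the group size by $2^R$ at each level. Each level costs about $l^3$ measurements per bit of accuracy. After $R$ levels there is a single group, and a last extension with $G'=I_d$ costs about $kl^2$ per bit.

This produces a list of vectors that approximates $B$ as a set. It remains to find the multiplicities.

\begin{lemma}\label{lem:mult}
Let $\mathcal L$ be a list of at most $Q/9$ unit $k$-sparse vectors. Suppose that every member of $\mathcal L$ is within $\eps/Q^6$ of a member of $B$, and conversely. Then Problem~\ref{pr:eps} can be solved with probability at least $0.99$ using $2|\mathcal L|$ counts.
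\end{lemma}

\begin{algorithm}
\caption{Adaptive $\eps$-recovery for the MLC: Overall description}\label{alg:main}
\begin{algorithmic}[1]
\Require $n,k,l,\Gamma,\eps$. Put $\alpha_{R+1}=\eps/Q^8$. For $r=R,\dots,0$, put $\alpha_r=\alpha_{r+1}^{60}$ and $t_r=\min(2^{Rr},l)$.
\State Find the union support by Lemma~\ref{lem:union}, and set $\mathcal L=\varnothing$.
\For{$\lceil\log_2(100l)\rceil$ independent runs}
 \State Draw independent Gaussian matrices $G_r\in\R^{(t_r+1)\times d}$ for $0\le r\le R$. Put $G_{R+1}=I_d$.
 \State Scan with $G_0$ and $\alpha_0$. Call the anchors $a_1^{(0)},a_2^{(0)},\dots$
 \For{$r=0,\dots,R$}
  \State Split the indices $h$ into consecutive groups of size $t_r$; the last group may be smaller.
  \State In each group, get $(a_h^{(r+1)})$ from $(a_h^{(r)})$ by Lemma~\ref{lem:extend}, with $G=G_r$, $G'=G_{r+1}$ and $\alpha=\alpha_{r+1}$. Use $k'=t_{r+1}+1$ if $r<R$, and $k'=k$ if $r=R$.
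 \EndFor
 \State Normalize each $H_k(a_h^{(R+1)})$ and add it to $\mathcal L$.
\EndFor
\State \Return the result of applying Lemma~\ref{lem:mult} to $\mathcal L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $B$ be any multiset of $l$ unit $k$-sparse vectors in $\R^n$, let $\Gamma\ge\max(l,\Gamma(B))$, and let $L=\log(k\Gamma\log(2/\eps))$. Algorithm~\ref{alg:main} solves Problem~\ref{pr:eps} with probability at least $0.9$, using
\[
m=O(kl^2\log n)+2^{O(\sqrt{\log l})}L^2\Big((kl^2+l^3)\log\frac1\eps+l^2\Gamma\Big)
\]
measurements, with decoding complexity $\poly(k,\Gamma,\log(n/\eps))$.
\end{theorem}

\section{MLC: Lower bounds for adaptive schemes}\label{sec:lower}
Suppose that the classifiers are drawn independently. A fixed measurement then returns a coin whose bias is an average of $l$ independent terms, and it carries $O(1/l)$ nats. This argument does not extend directly to adaptive schemes. Given the earlier results the classifiers are dependent, and a single measurement can carry much more. However, dependence has to be created by earlier measurements before it can be used. Balancing the two effects gives the following bound.

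\begin{lemma}\label{lem:info}
Let $\beta_1,\dots,\beta_l$ be independent random vectors, each with finitely many possible values, and let $\eta=0$. The results $y_1,\dots,y_m$ of any deterministic adaptive scheme satisfy
\[
I(\beta_1,\dots,\beta_l\,;\,y_1,\dots,y_m)\le 8m/l .
\]
\end{lemma}

This gives the term $kl^2\log(n/\eps)$. The other two terms come from mixtures in a plane, where a measurement can examine only one classifier at a time.

\begin{theorem}\label{thm:lower}
Let $n\ge(kl)^2$. Consider randomized adaptive schemes that use at most $m$ measurements and succeed with probability at least $2/3$.
\begin{enumerate}
\item[(a)] Solving Problem~\ref{pr:supp}, or Problem~\ref{pr:eps} with $\eps\le1/3$, requires $m=\Omega(kl^2\log n)$. This holds even if the supports are pairwise disjoint.
\item[(b)] Let $l\ge5$, $\Gamma\ge40l$ and $\eps\le c/l^2$, where $c>0$ is a small absolute constant. Solving Problem~\ref{pr:eps} for all $B$ with $\Gamma(B)\le\Gamma$ requires
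\[
m=\Omega\Big(kl^2\log\frac n\eps+l^3\log\frac1\eps+l^2\Gamma\Big).
\]
\end{enumerate}
\end{theorem}

\section{MLC: Support recovery without assumptions}\label{sec:supp}
If all nonzero entries have magnitude greater than $2\eps$, then Theorem~\ref{thm:upper} also recovers the supports. In this section we assume nothing, so entries may be arbitrarily small and classifiers may be opposite.

The supports can still be found one at a time, by counting how many of them lie inside a chosen set. This costs about $kl^3$ measurements, and here the extra factor of $l$ cannot be saved. In our hard instance the complements of the supports partition $k+1$ coordinates into $l$ classes. The coordinates have very different unknown scales, so each answer is decided by a single coordinate. A measurement then does little more than test whether two coordinates are in the same class, with bias $1/l$. As in clustering with noisy queries~\cite{MS17}, each coordinate needs about $l$ such tests, and each test needs about $l^2$ repetitions.

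\begin{theorem}\label{thm:supp}
For every $B$, Problem~\ref{pr:supp} can be solved with probability at least $0.9$ using
\[
m=O\big(kl^2\log n+kl^3\log^2(kl)\big)
\]
measurements, with decoding complexity $\poly(k,l,\log n)$. Conversely, let $k\ge2l$ and $n\ge(kl)^2$. Every scheme with success probability at least $2/3$ needs $m=\Omega(kl^2\log n+kl^3)$, even if the supports are known to be distinct.
\end{theorem}

Together with Theorem~\ref{thm:lower}(a), this shows that the problem studied in~\cite{LM26} has adaptive complexity $\Theta(kl^2\log n)$ whenever $n\ge(kl)^2$ and $\log n\ge l\log^2(kl)$.

\section{Future work}
The factor $2^{O(\sqrt{\log l})}$ in Theorem~\ref{thm:upper} comes from the extrapolation and from the loss of precision between levels. We do not know whether it can be made polylogarithmic. It would also be useful to know how few stages, and how small a dynamic range of the measurement vectors, allow the same bounds. For support recovery, the right dependence on $l$ remains open when $k$ is much smaller than $l$ and $n$ is moderate.

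\section{Appendices}
We use the following standard facts.
\begin{enumerate}
\item[(F1)] If a real random variable has second moment at most $\sigma^2$, the median of means of $O(\sigma^2\tau^{-2}\log\lambda)$ samples is within $\tau\le\sigma$ of its mean, with probability at least $1-1/\lambda$.
\item[(F2)] If $x$ is $k$-sparse and $S=\supp(x)\cup\supp(H_k(w))$, then $\|H_k(w)-x\|\le2\|(w-x)_S\|$. This holds because $H_k(w)$ is a best $k$-sparse approximation of $w_S$.
\item[(F3)] For nonzero vectors $a,b$, we have $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$.
\item[(F4)] Let $G\in\R^{s\times d}$ be Gaussian and let $V$ be a fixed subspace of dimension at most $s$. Then $\Pr[\|G\|>Q]\le sd/Q^2$, by Markov's inequality for the Frobenius norm. Also $\|Gx\|\ge\|x\|/Q$ on $V$, except with probability $s^{3/2}/Q$. Indeed, otherwise some column of $G|_V$, in a fixed orthonormal basis, is within $\sqrt s/Q$ of the span of the other columns. For each column this has probability at most $\sqrt s/Q$.
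\item[(F5)] Two Bernoulli laws whose parameters lie in $[0.1,0.9]$ and differ by at most $1/l$ have KL divergence at most $12/l^2$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:union}}
\begin{proof}
Put $b=kl\lceil\log_2n\rceil$, and name the coordinates by distinct strings of length $\lceil\log n/\log b\rceil\le b$ over $[b]$. We find the prefixes of the elements of $U$ one length at a time. There are at most $kl$ prefixes of each length. Their one-letter extensions define at most $klb\le b^2$ disjoint buckets of coordinates, and we must decide which buckets meet $U$.

Select each bucket independently with probability $p=1/(2k)$. Let $v$ be Gaussian on the selected buckets and zero elsewhere. A classifier whose support meets a selected bucket gives a symmetric sign, and every other classifier gives $+1$. Let $\xi_c$ indicate that bucket $c$ is selected, and let $k_i\le k$ be the number of buckets that meet $\supp(\beta_i)$. Then
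\[
\E[y(p-\xi_c)]=\frac{\kappa p}{l}\sum_{i:\ \supp(\beta_i)\text{ meets }c}(1-p)^{k_i}.
\]
This is $0$ if $c$ misses $U$, and at least $\kappa p/(2l)$ otherwise.

The variable $y(p-\xi_c)$ is bounded by $1$ and has second moment at most $p$. By Bernstein's inequality, $O(kl^2\log b)$ measurements decide each bucket with error probability at most $1/(100b^3)$. The same measurements serve all buckets. A union bound over buckets and lengths proves correctness. The total number of measurements is $O(kl^2(\log n+\log b))=O(kl^2\log(nl))$, and the decoder handles at most $b^2$ buckets per measurement.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scan}}
\begin{proof}
Almost surely no $\psi_j$ or $\psi_j+\pi$ is an endpoint of an arc. By~\eqref{eq:circle}, every kept arc contains some $\psi_j$. Hence at most $l$ arcs of each length are kept, and the first assertion follows.

If the initial arc that contains $\psi_i$ contains no point $\psi_j+\pi$, then all signs are nondecreasing on it. In that case each of its subarcs that contains $\psi_i$ is kept. So it suffices to show that, for unit vectors $u\ne u'$ and $w\le\pi/4$,
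\begin{equation}\label{eq:angle}
\Pr\big[\angle(G_0u,G_0u')\le w\big]=O\big(w/\|u-u'\|\big).
\end{equation}
Indeed, take $u=\beta_i$, $u'=-\beta_j$ and $w=2\pi/\lceil C\Gamma\rceil$, and sum over $j$. The sum is $O(w\Gamma)$, which is at most $1/4$ for large $C$.

To prove~\eqref{eq:angle}, let $\theta\ge\|u-u'\|$ be the angle between $u$ and $u'$. If $\theta=\pi$ the probability is zero. Otherwise, use an orthonormal frame whose first axis points along $G_0u$. In this frame,
\[
G_0u'=\big(\|G_0u\|\cos\theta+Z_1\sin\theta,\ Z_2\sin\theta\big),
\]
where $Z_1,Z_2$ are independent standard normals, independent of $G_0u$. The event in~\eqref{eq:angle} implies
\[
|Z_2|\le\tan w\,\big(\|G_0u\|\max(\cot\theta,0)+|Z_1|\big).
\]
Since $Z_2$ has bounded density and $\cot\theta\le1/\theta$, this has probability $O(w/\theta)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extrap}}
\begin{proof}
Fix $h\in P$ and define
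\[
W:=[D^h;E],\qquad S_j:=\|D\beta_j\|^2+\|E\beta_j\|^2+M^2\|K\beta_j\|^2,\qquad s_{jb}:=(M^2-1)(D^b\beta_j)^2 .
\]
Clearly $S_j\ge\|W\beta_j\|^2$. Also $S_j>0$, because $AD\beta_j+K\beta_j=G\beta_j\neq0$ by faithfulness.

Given $I$, the inner product $\langle v,\beta_j\rangle$ is a linear form in $(g,g',g'')$ with squared norm $S_j+\sum_{b\in P\setminus I}s_{jb}$. If $h\in I$, its coefficients on $(g_h,g')$ are $W\beta_j$. For a Gaussian vector $\gamma$ and $z\ne0$ we have $\E[\sign\langle\gamma,z\rangle\,\gamma]=\sqrt{2/\pi}\,z/\|z\|$. Therefore
\begin{equation}\label{eq:F}
F_h(p)=\sum_{j=1}^l\frac{W\beta_j}{\sqrt{S_j}}\,f_j(p),\qquad
f_j(p):=\E\left[\sqrt{\frac{S_j}{S_j+\sum_{b\in P\setminus I}s_{jb}}}\ \middle|\ h\in I\right].
\end{equation}
We use the identity $x^{-1/2}=\pi^{-1/2}\int_0^\infty\tau^{-1/2}e^{-\tau x}\,d\tau$. Since the pivots enter $I$ independently,
\[
f_j(p)=\sqrt{\frac{S_j}{\pi}}\int_0^\infty\tau^{-1/2}e^{-\tau S_j}\prod_{b\in P\setminus\{h\}}\Big(e^{-\tau s_{jb}}+p\,(1-e^{-\tau s_{jb}})\Big)\,d\tau .
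\]
So $f_j$ is a polynomial with nonnegative coefficients, and these sum to $f_j(1)=1$. As $\|W\beta_j\|\le\sqrt{S_j}$, the first assertion follows.

Now consider $\sum_{a=0}^R(-1)^a\binom Ra(a\delta)^r$. This is an $R$-th finite difference, so it vanishes for $0\le r<R$. For $r\ge R$ its magnitude is at most
\[
2^R(R\delta)^R=2^{-R^2}\le\frac1{1000\,l}.
\]
Summing over the monomials of $F_h$ gives the second assertion.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:isolate}}
\begin{proof}
We first record some norm bounds, using $1000\,l\,\Gamma\le Q\le1/\alpha$. The norm of row $b$ of $A^+$ is the reciprocal of the first distance in~\eqref{eq:pivots}, so it is at most $\alpha^{-4}$. The columns of $A$ and $Y$ have norm at most $2\alpha^{-2}$. With $W=[D^h;E]$ and $\rho\ge\alpha^9$, this gives
\[
\|A\|,\|Y\|\le\alpha^{-3},\qquad\|A^+\|\le\alpha^{-5},\qquad\|D\|\le\alpha^{-6},\qquad\|W\|\le\alpha^{-19}.
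\]
Next, $Dx_h-e_h=A^+(Gx_h-a_h)$, and $Kx_h$ is an orthogonal projection of $Gx_h-a_h$. Also $Ex_h-r_h=-Y(Dx_h-e_h)/\rho$. Hence
\begin{equation}\label{eq:target}
\|Dx_h-e_h\|\le\alpha^{55},\qquad\|Kx_h\|\le\alpha^{60},\qquad\|Wx_h-(1,r_h)\|\le\alpha^{42}.
\end{equation}

Setting $p=0$ in~\eqref{eq:F} amounts to taking $I=\{h\}$. Thus $F_h(0)=\sum_jT_j$, where
\[
T_j:=\frac{W\beta_j}{\sqrt{\|W\beta_j\|^2+M^2q_j^2}},\qquad
q_j^2:=\sum_{b\in P\setminus\{h\}}(D^b\beta_j)^2+\|K\beta_j\|^2 .
\]
Let $w$ be the unit vector in the direction $(1,r_h)$. We claim that each $T_j$ is within $10\alpha^2$ of $\omega_jw$ for some $\omega_j\in[0,1]$.

\emph{Case 1: $q_j\ge\alpha^{26}$.} Then $\|T_j\|\le\alpha^{-19}/(Mq_j)\le\alpha^2$, and we take $\omega_j=0$.

\emph{Case 2: $q_j<\alpha^{26}$.} Put $c=D^h\beta_j$, so that $|c|\le\alpha^{-6}$. From $G=AD+K$ we get
\[
\|G(\beta_j-cx_h)\|\le|c|\,\|a_h-Gx_h\|+(\|A\|+1)q_j\le2\alpha^{23}.
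\]
By faithfulness, $\|\beta_j-cx_h\|\le2\alpha^{22}$. Write $x_h=\|x_h\|\beta_i$. If $c\le0$, it follows that $\|\beta_j+\beta_i\|\le4\alpha^{22}<1/\Gamma$, which contradicts $\Gamma(B)\le\Gamma$. So $c>0$ and $c\|x_h\|\ge1/2$, whence $c\ge\alpha/2$. By~\eqref{eq:target},
\[
\|W\beta_j/c-(1,r_h)\|\le\alpha^{-19}\cdot2\alpha^{22}\cdot(2/\alpha)+\alpha^{42}\le5\alpha^2 .
\]
By (F3), the unit vector in the direction $W\beta_j$ is within $10\alpha^2$ of $w$. We take $\omega_j=\|T_j\|$, and the claim follows.

For $j=i$, \eqref{eq:target} gives $q_i\le2\alpha^{55}/\|x_h\|$ and $\|W\beta_i\|\ge1/(2\|x_h\|)$. So Case~2 applies, and $Mq_i\le4\alpha^8\|W\beta_i\|$. Hence $\omega_i\ge0.99$.

Put $\mu=\sum_j\omega_j/\|(1,r_h)\|$. Then $\mu\ge0.99/\sqrt2\ge2/3$, and $\|F_h(0)-\mu\cdot(1,r_h)\|\le10l\alpha^2\le1/1000$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extend}}
\begin{proof}
\emph{Choosing the pivots.}
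Start from $P=\varnothing$. While~\eqref{eq:pivots} fails, delete a pivot that violates the first condition, or add an index that violates the second. Let $\mathrm{vol}(P)$ be the volume of the parallelepiped spanned by $\{a_b:b\in P\}$. The quantity $\mathrm{vol}(P)/\alpha^{4|P|}$ starts at $1$. It at least doubles with each addition, grows with each deletion, and never exceeds $(2\alpha^{-6})^t$. There are no more deletions than additions, so the process stops after $O(t\log(1/\alpha))$ steps.

\emph{Estimating the pivots.}
Start from $u_h=0$ and $\rho=\alpha^{-2}$. In one stage we take $p$-measurements for $p=\delta,2\delta,\dots,R\delta$. We use them to estimate every coordinate of every $F_h(a\delta)$ to within $2^{-R}/(1000\sqrt{k'})$. Let $(z_0,z)$ be the resulting estimate of the sum in Lemma~\ref{lem:extrap}, where $z_0$ is its first coordinate. By Lemmas~\ref{lem:extrap} and~\ref{lem:isolate},
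\[
(z_0,z)=\mu\cdot(1,r_h)+e+e',\qquad\|e\|\le0.002,\qquad\|e'\|_\infty\le0.001/\sqrt{k'} .
\]
In particular, $|z_0-\mu|\le0.003$ and $z_0\ge0.66$. For every set $S$ of at most $2k'$ coordinates,
\[
\|(z/z_0-r_h)_S\|\le\frac{0.003+0.002+0.001\sqrt2}{0.66}<\frac14 .
\]
Replace $u_h$ by $H_{k'}(u_h+\rho z/z_0)$. By (F2), the new error is at most $\rho/2$. We halve $\rho$ and repeat. After $O(\log(1/\alpha))$ stages we have $\rho<\alpha^9$, and we set $a_h'=u_h$ for $h\in P$.

\emph{The other targets.}
For $h\notin P$, put $c=A^+a_h$ and $a_h'=\sum_{b\in P}c_ba_b'$. We have $\|c\|_1\le t\alpha^{-4}\cdot2\alpha^{-2}\le\alpha^{-7}$. By~\eqref{eq:pivots}, the vector $x=x_h-\sum_bc_bx_b$ satisfies
\[
\|Gx\|\le2\alpha^4+(1+\alpha^{-7})\alpha^{60}\le3\alpha^4 .
\]
By faithfulness, $\|G'x\|\le3Q^2\alpha^4\le3\alpha^2$. So $\|a_h'-G'x_h\|\le3\alpha^2+\alpha^{-7}\alpha^9\le\alpha$.

\emph{Number of measurements.}
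By~\eqref{eq:stat}, every coordinate of $X_h$ has second moment $O(l^2/\delta)$. Over all stages we estimate $O(Q^3\log(1/\alpha))$ coordinates. By (F1) and a union bound, failure probability $1/Q$ is reached with
\[
O\big(k'l^24^R\delta^{-1}\log(Q\log(1/\alpha))\big)
\]
measurements for each stage and each of the $R$ values of $p$. Finally, $R\,4^R/\delta=2^{O(\sqrt{\log l})}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mult}}
\begin{proof}
Put $\gamma=\eps/Q^6$. Draw a fresh Gaussian $G_0\in\R^{2\times d}$ and use the notation of~\eqref{eq:circle}. By (F4), with probability at least $0.995$ the matrix $G_0$ is faithful for each single $\beta_i$. Assume this. By applying faithfulness to $\beta_i/\|G_0\beta_i\|\mp\beta_j/\|G_0\beta_j\|$ and then using (F3), we get
\begin{equation}\label{eq:inverse}
\|\beta_i\mp\beta_j\|\le2Q^2\,\angle(G_0\beta_i,\pm G_0\beta_j).
\end{equation}
Also, $\|u-\beta_i\|\le\gamma$ implies $\angle(G_0u,G_0\beta_i)<2Q^2\gamma$.

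For each $u\in\mathcal L$, take the open arc of radius $2Q^2\gamma$ around the polar angle of $G_0u$. The union of these arcs contains every $\psi_i$. Each of its connected components contains some $\psi_i$ and has length at most $4|\mathcal L|Q^2\gamma$. Since $8|\mathcal L|Q^4\gamma<1/\Gamma$, \eqref{eq:inverse} shows that the closure of a component contains no point $\psi_j+\pi$. So between the endpoints of a component, $N(v(\phi))$ increases by exactly twice the number of indices $i$ with $\psi_i$ in the component.

We find this number by two counts, with total failure probability $0.005$. We then output that many copies of one vector $u\in\mathcal L$ whose arc lies in the component. By~\eqref{eq:inverse}, $u$ is within $\gamma+8|\mathcal L|Q^4\gamma\le\eps$ of each of the corresponding classifiers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\emph{Correctness.}
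Suppose that $U$ is correct, and consider one run. We repeat each count often enough that all counts of the scan are correct, except with probability $1/Q$. To each anchor $a_h^{(0)}$ we assign an index $j$ as in Lemma~\ref{lem:scan}, and put $x_h=\beta_j/\|G_0\beta_j\|$. The assignment is used only in the analysis, and may be any function of $G_0$.

Apply (F4) to $G_0$ and all the subspaces $\spn(\beta_i,\beta_j)$. Outside the exceptional event, the $x_h$ are targets and $G_0$ is faithful for each of them. For $r\ge1$, the matrix $G_r$ is independent of the targets. So (F4) applies to it, for each group at level $r$ and each $\beta_j$. In all, we use (F4) at most $(R+1)l^2$ times and Lemma~\ref{lem:extend} at most $(R+1)l$ times. Since $R\le2l$, the total failure probability of the run is at most $Q^{-1/2}$.

If nothing fails, induction on $r$ gives $\|a_h^{(r)}-G_rx_h\|\le\alpha_r$ for all $h$ and $r$. In particular, $\|a_h^{(R+1)}-x_h\|\le\eps/Q^8$. By (F2) and (F3), the vector added to $\mathcal L$ is within $4\eps/Q^7\le\eps/Q^6$ of the classifier $x_h/\|x_h\|$.

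Now fix $i$, and assign the index $i$ to an anchor whenever this is allowed. By Lemma~\ref{lem:scan}, a run adds a vector within $\eps/Q^6$ of $\beta_i$ with probability at least $3/4-Q^{-1/2}\ge1/2$. So the runs together cover every $\beta_i$ with probability at least $0.99$. With probability at least $0.99$, none of them adds a wrong vector. Lemma~\ref{lem:mult} then applies. The total failure probability is below $0.1$.

\emph{Number of measurements.}
We stop the algorithm if it exceeds the bounds below, which happens only after a failure. For all $r$,
\[
\log(1/\alpha_r)\le60^{R+1}\log(Q^8/\eps)=2^{O(\sqrt{\log l})}L\log(1/\eps),\qquad\log\big(Q\log(1/\alpha_r)\big)=O(L).
\]
At a level $r<R$ there are at most $2l/t_r$ groups, and $k'\le2^{R+1}t_r$. At level $R$ there is one group, and $k'=k$. So the sum of $k'$ over one run is at most $k+2^{R+2}Rl$. By Lemma~\ref{lem:extend}, the extensions in one run cost
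\[
2^{O(\sqrt{\log l})}L^2(kl^2+l^3)\log(1/\eps).
\]
The scan uses $O(\Gamma+l\log(1/\alpha_0))$ counts of $O(l^2L)$ measurements each. There are $O(\log l)$ runs. Adding the costs of Lemmas~\ref{lem:union} and~\ref{lem:mult} gives the stated bound.

\emph{Decoding complexity.}
After Lemma~\ref{lem:union}, all matrices have dimensions $O(kl)$. The decoder performs linear algebra on them, chooses pivots in polynomially many steps, and computes medians of means. This takes $\poly(k,\Gamma,\log(1/\eps))$ operations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
\begin{proof}
Write $\boldsymbol\beta=(\beta_1,\dots,\beta_l)$. We first show that, for one fixed measurement $v$ and an \emph{arbitrary} joint law of $\boldsymbol\beta$,
\begin{equation}\label{eq:balance}
2I(\boldsymbol\beta;y)-\sum_{i=1}^lI(\beta_i;y)\le\frac8l .
\end{equation}
Put $s_i=\sign\langle v,\beta_i\rangle$. For $z\in\{-1,1\}$, define
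\[
\pi_z=\Pr[y=z\mid\boldsymbol\beta]=\frac1l\sum_i\mathbf 1[s_i=z],\qquad p_z=\E\pi_z,\qquad p_{iz}=\Pr[s_i=z],\qquad u_{iz}=\frac{\E[\pi_z\mid s_i=z]}{p_z}.
\]
We omit all terms with $p_{iz}=0$. By Jensen's inequality and $\log u\le2(\sqrt u-1)$,
\[
I(\boldsymbol\beta;y)=\sum_z\E\Big[\pi_z\log\frac{\pi_z}{p_z}\Big]
=\frac1l\sum_{i,z}p_{iz}\,\E\Big[\log\frac{\pi_z}{p_z}\ \Big|\ s_i=z\Big]
\le\frac2l\sum_{i,z}p_{iz}(\sqrt{u_{iz}}-1).
\]
Next we use the Hellinger bound $\KL(\mathsf P\|\mathsf P')\ge\sum_x(\sqrt{\mathsf P(x)}-\sqrt{\mathsf P'(x)})^2$. Apply it to the law of $y$ given $s_i=z$ and the law of $y$, and keep only the term $x=z$. Since $\Pr[y=z\mid s_i=z]=u_{iz}p_z$, we obtain
\[
I(\beta_i;y)\ge I(s_i;y)\ge\sum_zp_{iz}\,p_z(\sqrt{u_{iz}}-1)^2 .
\]
For every real $\xi$ we have $4\xi/l-p_z\xi^2\le4/(l^2p_z)$. So the left side of~\eqref{eq:balance} is at most $\sum_{i,z}4p_{iz}/(l^2p_z)$. As $\sum_ip_{iz}=lp_z$, this proves~\eqref{eq:balance}.

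Apply~\eqref{eq:balance} to the $t$-th measurement, conditionally on $y_1,\dots,y_{t-1}$. Take expectations and sum over $t$. With $\mathbf y=(y_1,\dots,y_m)$, the chain rule gives
\[
2I(\boldsymbol\beta;\mathbf y)-\sum_iI(\beta_i;\mathbf y)\le8m/l .
\]
Since the $\beta_i$ are independent, $\sum_iI(\beta_i;\mathbf y)\le I(\boldsymbol\beta;\mathbf y)$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We prove each term separately, by drawing the instance uniformly from a finite family. By averaging, we may assume that the scheme is deterministic. If a correct output identifies the instance within a family of size $\mathcal N$, Fano's inequality gives $I(\boldsymbol\beta;\mathbf y)\ge\frac23\log\mathcal N-\log2$.

\emph{The term $kl^2\log n$.}
Take $kl$ disjoint cells of $q=\lfloor n/(kl)\rfloor\ge\lfloor\sqrt n\rfloor\ge4$ coordinates, and give $k$ cells to each classifier. A greedy choice gives a code in $[q]^k$ with distance at least $k/4$ and size at least $q^k/(2^kq^{k/4})\ge q^{k/4}$. Each $\beta_i$ picks an independent uniform codeword, and has value $k^{-1/2}$ at the indicated coordinate of each of its cells.

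The supports are disjoint, so $\Gamma(B)\le l$. Distinct possible vectors have distinct supports and are at distance at least $1/\sqrt2>2\eps$. So a correct output identifies the instance, and $I(\boldsymbol\beta;\mathbf y)=\Omega(kl\log n)$. Lemma~\ref{lem:info} gives $m=\Omega(kl^2\log n)$. This proves (a).

\emph{The term $kl^2\log(1/\eps)$.}
Give each classifier its own $k$ coordinates. Draw it independently from a $3\eps$-separated subset of the unit sphere of $\R^k$. Such a set exists with size at least $(c'/\eps)^{k-1}$, for an absolute constant $c'>0$. Again, apply Fano's inequality and Lemma~\ref{lem:info}.

\medskip
For the last two terms, all classifiers lie in the plane of the first two coordinates, and we describe them by their polar angles. A measurement that vanishes on this plane is useless, so we ignore such measurements. Place $\lfloor l/5\rfloor$ fixed classifiers at each of the angles $0,2\pi/3,-2\pi/3$. Every measurement is positive on one of these directions and negative on another. Hence $\Pr[y=1]\in[0.1,0.9]$ always. There remain $t=l-3\lfloor l/5\rfloor\ge2l/5$ classifiers.

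\emph{The term $l^3\log(1/\eps)$.}
For $i\in[t]$, draw the angle of the $i$-th remaining classifier from a grid of spacing $3\eps$ in the interval $[\frac{2i-2}{4t},\frac{2i-1}{4t}]\subset[0,\frac12]$. Each grid has at least $1/(12l\eps)\ge\eps^{-1/2}$ points. All pairwise angles are at most $2\pi/3+1/2$, so $\Gamma(B)\le2l$. Distinct possible vectors are more than $2\eps$ apart, so a correct output identifies the instance. Thus $I(\boldsymbol\beta;\mathbf y)=\Omega(l\log(1/\eps))$.

The sign of a measurement changes at most once on $[0,\frac12]$. It is therefore constant on all but at most one of the $t$ intervals, and $\Pr[y=1]$ varies by at most $1/l$ over the family. By (F5) and convexity, each measurement adds at most $12/l^2$ to the mutual information. So $m=\Omega(l^3\log(1/\eps))$.

\emph{The term $l^2\Gamma$.}
Put $\Delta=4/\Gamma$ and $J=\lfloor1/(8\Delta)\rfloor+1\ge\Gamma/32>6$. For $0\le a<J$, let $\phi_a=\frac14+2a\Delta\in[\frac14,\frac12]$. In instance $a$, two of the remaining classifiers have angles $\phi_a$ and $\phi_a+\Delta+\pi$, and the others have angle $0$. Both angles of the pair are at least $1/4$ away from all multiples of $\pi/3$. Hence $\Gamma(B)\le5l+2/\Delta\le\Gamma$.

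If one output is correct for both $a$ and $a'$, then $|\phi_a-\phi_{a'}|\le3\eps$. So any output is correct for at most a fraction $1/J+12\eps\le1/3$ of the instances.

Let $\mathsf P_a$ be the law of the results in instance $a$. Let $\mathsf P_*$ be their law when the pair is replaced by one constant $+1$ and one constant $-1$. The two oracles differ on $v$ only if the line $v^\perp$ meets the arc $[\phi_a,\phi_a+\Delta]$. This happens for at most one $a$, and the probabilities then differ by at most $1/l$. By (F5) and the chain rule, $\sum_a\KL(\mathsf P_*\|\mathsf P_a)\le12m/l^2$. By the inequalities of Pinsker and Jensen, the average success probability is at most
\[
\frac13+\sqrt{\frac{6m}{Jl^2}} .
\]
Hence $m\ge Jl^2/54=\Omega(l^2\Gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:supp}}
\begin{proof}
\emph{Upper bound.}
Find $U$ by Lemma~\ref{lem:union}, and fix an order on it. For $T\subseteq U$, let $f(T)$ be the number of supports contained in $T$. A fresh Gaussian measurement on $U\setminus T$ has $\E y=\kappa f(T)/l$. So $O(l^2\log(kl))$ measurements determine $f(T)$ with error probability $(kl)^{-C}$, for any constant $C$. Subtracting the supports already found gives the number $f'(T)$ of remaining supports contained in $T$.

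To find one more support, start from $S=\varnothing$. By binary search, find the shortest prefix $V$ of $U$ with $f'(S\cup V)>0$. If $V\neq\varnothing$, add its last element to $S$ and repeat. Every remaining support inside $S\cup V$ contains that element. The prefixes get strictly shorter and the sets $S\cup V$ are nested, so every remaining support inside the current $S\cup V$ contains all of $S$. Hence after at most $k+1$ searches we have $V=\varnothing$, and $S$ is a remaining support.

In all we evaluate $f$ at $O(kl\log(kl))$ sets. This gives the stated number of measurements, success probability and decoding complexity.

\medskip
\emph{Lower bound: the instances.}
By Theorem~\ref{thm:lower}(a), it suffices to prove $m=\Omega(kl^3)$ for $l\ge40$. Put $q=\lceil l/2\rceil$, and let $s_a=1$ for $a\le q$ and $s_a=-1$ for $q<a\le l$. Give each coordinate $j\in[k+1]$ a label $z_j$. For $j\le l$, put $z_j=j$. The other coordinates are \emph{free}. There are at least $k/2$ of them, and their labels are independent and uniform in $[q]$. For scales $w_j>0$, let $\beta_a$ be the unit vector in the direction
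\[
s_a\sum_{j\in[k+1]:\ z_j\ne a}w_je_j .
\]
These vectors are $k$-sparse. Among them, only $\beta_a$ vanishes at coordinate $a$. So the supports are distinct, and they determine all the labels.

Draw the numbers $\log w_j$ independently and uniformly from $[0,\Lambda]$. For fixed coins, the scheme has fewer than $2^m$ possible measurement vectors. Take $\Lambda$ large enough in terms of $m$ and $k$. Then, with probability at least $0.99$, for each of these vectors $v$ the nonzero numbers $|v_j|w_j$, $j\in[k+1]$, differ pairwise by a factor of at least $2$. By averaging, we can fix coins and scales with this property such that the success probability over the labels is at least $0.65$.

\emph{Lower bound: what one measurement reveals.}
List the coordinates $j\in[k+1]$ with $v_j\neq0$ as $j_1,j_2,\dots$, in decreasing order of $|v_j|w_j$. We ignore measurements whose list is empty. Classifier $a$ answers $s_a\sign(v_j)$ for the first listed $j$ with $z_j\neq a$, and answers $+1$ if there is none.

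So every classifier $a\neq z_{j_1}$ answers $s_a\sign(v_{j_1})$, and in particular $\Pr[y=1]\in[0.1,0.9]$. The sign $s_{z_{j_1}}$ does not depend on the random labels. Hence $\Pr[y=1]$ depends on the labels only through the length $r$ of the longest prefix of the list on which the label is constant. It varies with $r$ by at most $1/l$.

Say that the measurement \emph{guesses $a$ for $j$} in either of the following cases:
\begin{itemize}
\item $j=j_1$, the list has a second entry, and $z_{j_2}=a$;
\item $j=j_u$ for some $u\ge2$, and $j_1,\dots,j_{u-1}$ all have label $a$.
\end{itemize}
A measurement makes at most one guess for $j$, and this guess does not depend on $z_j$. The guess is \emph{wrong} if $a\ne z_j$. A measurement makes wrong guesses for at most two coordinates, namely $j_1$ and $j_{r+1}$.

\emph{Lower bound: many wrong guesses are needed.}
Fix a free coordinate $j$, and put $b=\lfloor ql^2/600\rfloor$. Condition on all other labels, and stop the scheme at its $b$-th guess for $j$. Let $\mathsf P_a$ be the law of the stopped transcript when $z_j=a$. Let $\mathsf P_*$ be its law when $r$ is computed as though $j$ had a label of its own. The two oracles differ only on measurements that guess $a$ for $j$. By (F5) and the chain rule,
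\[
\sum_{a\in[q]}\KL(\mathsf P_*\|\mathsf P_a)\le12b/l^2 .
\]
So the total variation distance between $\mathsf P_a$ and $\mathsf P_*$, averaged over $a\in[q]$, is at most $\sqrt{6b/(ql^2)}\le0.1$.

Call the scheme \emph{lucky} if it ends before its $b$-th guess for $j$ and reports $z_j$ correctly, or if it makes $b$ guesses for $j$ and at least half of them are right. If the transcript has law $\mathsf P_*$ and is independent of $z_j$, this has probability at most $1/q+2/q\le0.15$. So its true probability is at most $0.25$.

Now average over the other labels. With probability at least $0.4$, the scheme succeeds without being lucky, and it then makes at least $b/2$ wrong guesses for $j$. Summing expectations over the free coordinates gives
\[
2m\ge\frac k2\cdot0.4\cdot\frac b2 .
\]
Hence $m=\Omega(kl^3)$.
\end{proof}

\end{document}
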